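# Weighting the Residual Removes the Irrepresentable Condition from ℓ₁ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO and the Dantzig selector find the support of a sparse vector only under irrepresentable conditions. The usual remedies are a non-convex penalty, reweighting, or post-processing. This note shows that it is enough to change the convex measure of the residual. The sensing matrix may be underdetermined, and only its sparse singular values are assumed bounded. There are three results. (1) A weighting matrix for the linear program of Dai and Pelckmans recovers the support from a minimax-optimal order of observations. (2) An explicit convex loss, computable in polynomial time, does the same when added to the plain ℓ₁ norm. (3) On sufficiently wide Gaussian matrices, a weighting with $M$ rows needs $N\log M\gtrsim s^2$, where $N$ is the number of observations and $s$ the sparsity. In (1) and (2) the solution is exactly the soft-thresholded ORACLE estimate.

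## 1. Problem settings

Consider the observations
$$y=Ax^0+v,\qquad v\sim\mathcal N(0,\sigma^2I_N),\tag{1}$$
where $A\in\mathbb R^{N\times n}$ is known and deterministic, and $x^0$ has at most $s\ge1$ nonzero entries. Let $\mathcal T$ be the support of $x^0$, let $p=\operatorname{sgn}(x^0)$, and let $x_{\min}=\min_{i\in\mathcal T}|x^0_i|$. The ORACLE estimate $x^{or}$ is the Least Squares Estimate (LSE) that uses only the columns in $\mathcal T$. An estimator has the ORACLE property if it equals $x^{or}$ with high probability.

For $N>n$, Dai and Pelckmans [1] obtain this property by soft-thresholding the LSE and refitting. Their thresholding step belongs to a family of linear programs, which we write for any shape of $A$ as
$$\min_x\|x\|_1\quad\text{s.t.}\quad\|W(y-Ax)\|_\infty\le\lambda.\tag{2}$$
If $A$ has full column rank and the rows of $W$ lie in its range, (2) is their program with weighting $WA$. The choice $W=A^\dagger$ gives soft-thresholding, and $W=A^T$ gives the Dantzig selector [2]. They close by asking how many samples guarantee exact recovery for a given $s$, and how to find a better weighting.

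We impose their assumption on sparse vectors only.

**Definition 1.** Let $0<c_1\le c_2$ and $\kappa=(c_2/c_1)^2$. The matrix $A$ is *sufficiently rich at sparsity $s$* if
$$c_1\sqrt N\,\|h\|\le\|Ah\|\le c_2\sqrt N\,\|h\|$$
for every $h$ with at most $512\kappa s$ nonzero entries.

This is a sparse Riesz condition [3]. The assumption of [1] implies it for every $s$. Gaussian matrices with a well-conditioned row covariance satisfy it with high probability once $N\gtrsim s\log n$.

Definition 1 is not enough for the known ℓ₁ programs. The LASSO and the Dantzig selector need irrepresentable conditions [4, 5], which can fail for well-conditioned matrices. Jia and Rohe [6] precondition the squared loss. This removes the condition when $A$ has full column rank, but otherwise the preconditioned matrix must still satisfy it. The closest work on (2) is by Juditsky and Nemirovski [7], who optimize error bounds over weightings with $n$ rows. Their verifiable condition can hold only for $s\lesssim\sqrt N$, unless $A$ is nearly square.

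Methods that work under conditions like Definition 1 leave the class of ℓ₁ programs. They use a non-convex penalty [8, 9] or a sequence of reweighted problems [10, 11]. For Gaussian designs, a de-biased estimate can also be thresholded [12].

This note shows that one can stay in the class. Theorem 1 answers both questions of [1]: it constructs a $W$ for which
$$N\ge\frac{289\,\sigma^2\log(8n/\delta)}{c_1^2\,x_{\min}^2}\tag{3}$$
observations give the ORACLE property with probability $1-\delta$. This $W$ has exponentially many rows, and Proposition 1 shows that polynomially many do not suffice. Theorem 2 nevertheless gives a polynomial-time version, at the price of a factor $O(\kappa)$ in (3). To my knowledge, no unweighted ℓ₁ program with a convex loss was known to recover the support under Definition 1 at this signal level.

Section 2 describes the estimators, Section 3 analyzes them, and Section 4 gives examples and the lower bound. We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for a column, $A_S$ for a set of columns, and $|\beta|$ for entrywise absolute values.

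## 2. Algorithm Description

In Sections 2 and 3, Definition 1 is assumed, and $y$ and $A$ are divided by $c_2\sqrt N$. The noise then has standard deviation $\tau=\sigma/(c_2\sqrt N)$, and
$$\kappa^{-1/2}\|h\|\le\|Ah\|\le\|h\|\tag{4}$$
for every $h$ with at most $512\kappa s$ nonzero entries.

Both versions of the estimator are built from one auxiliary problem. For $\mu>0$, define
$$\Omega=\Big\{\omega=(z,t)\in\mathbb R^n\times\mathbb R^n:\ |z_j|\le t_j\le1,\ \sum_jt_j\le s\Big\},\qquad \mathcal V=\{r:\|A^Tr\|_\infty\le\mu/6\},$$
$$F(\omega,r)=\min_\beta\ \tfrac12\|r-A\beta\|^2+\mu\langle z,\beta\rangle+\frac\mu3\sum_j(1-t_j)|\beta_j|.\tag{5}$$
Lemma 1 shows that the minimizer $\beta(\omega,r)$ exists and is unique on $\Omega\times\mathcal V$.

There are three steps. The first does not use $y$.

- **WEIGHT.**

  *Version A.* Let $q\in\{0,\pm1\}^n$ have a support $S$ of size $s$. With $\mu=1$, put $u_q=-A\beta((q,|q|),0)$. For $i\in S$, put $a_{q,i}=q_iA_S(A_S^TA_S)^{-1}e_i$. The rows of $W$ are all the vectors
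  $$w_{q,i}=u_q+\eta\,a_{q,i},\qquad\eta=\frac1{12\sqrt\kappa}.\tag{6}$$

  *Version B.* On $\Omega\times\mathcal V$, put
  $$\Phi(\omega,r)=\frac{F(\omega,r)-F(\omega,-r)}2+\frac{\|r\|^2}2+\kappa\mu^2\Big(\|\omega\|^2+7\sum_jt_j\Big),$$
  and let $\Phi=+\infty$ elsewhere. The loss is
  $$L_\mu(r)=\min_{\omega\in\Omega}\Phi(\omega,\ r-12\kappa\mu Az).\tag{7}$$

- **ℓ₁.** In Version A, solve (2). In Version B, solve
  $$\min_x\ L_\mu(y-Ax)+\mu\|x\|_1.\tag{8}$$

- **RE-LSE.** Refit by least squares on the support of the solution.

**Remark 1.** The optimality of a sign pattern $p$ is certified by a vector $u$ such that $A^Tu$ equals $p$ on $\mathcal T$ and is below one in magnitude elsewhere [13]. This vector must be proportional to a subgradient of the loss. Apart from noise, the squared loss offers only one candidate, and the irrepresentable condition says that this candidate works. Under Definition 1 a different certificate $u_p$ always exists.

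Shrinkage leaves a multiple of $Ap$ in the residual, from which the loss can tell which certificate to supply. Version A does this by maximizing over all patterns. Version B replaces the pattern by the continuous variable $\omega$, and the linear form $\langle u_q,r\rangle$ by the odd part of $F$. Taking the odd part centers the noise in the optimality conditions for $\omega$.

**Remark 2.** Several ingredients are borrowed. The count of active coordinates in Lemma 1 follows the usual LASSO argument [3]. Offsetting a concave term by sparse curvature is the idea of sparse convexity in [8]. Convexifying over a cube by adding a quadratic goes back to [14].

**Remark 3.** By Lemma 3, (8) is a convex problem in $(x,\omega)$ over a polyhedron. A value and a subgradient of $\Phi$ cost two convex quadratic programs of the form (5). The ellipsoid method therefore solves (8) to any prescribed accuracy in polynomial time. By (15) below, an objective error of $\kappa\mu^2/25$ is small enough to read off $p$ by rounding $z$.

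## 3. Analysis of the algorithm

We first study (5) and prove that the loss is convex. We then bound the noise and identify the solutions of (2) and (8).

**Lemma 1.** For $(\omega,r)\in\Omega\times\mathcal V$, problem (5) has a unique minimizer $\beta$. It has at most $256\kappa s$ nonzero entries, and
$$\|A\beta\|\le\tfrac43\mu\sqrt{\kappa s},\qquad|A_j^T(r-A\beta)-\mu z_j|\le\tfrac\mu3(1-t_j)\quad\text{for all }j.\tag{9}$$
Moreover, $F(\omega,r)=\frac12\|r\|^2-\frac12\|A\beta\|^2$.

**Proof.** Let $k=\lfloor256\kappa s\rfloor+1$. By (4), the objective has a minimizer $\beta$ among vectors with at most $k$ nonzero entries. On its support,
$$A_j^T(r-A\beta)=\mu z_j+\tfrac\mu3(1-t_j)\operatorname{sgn}\beta_j.\tag{10}$$
Multiply by $\beta_j$ and sum. Since $r\in\mathcal V$ and $\|t\|\le\sqrt s$,
$$\|A\beta\|^2\le\big(\tfrac\mu6-\tfrac\mu3\big)\|\beta\|_1+\tfrac43\mu\langle t,|\beta|\rangle\le\tfrac43\mu\sqrt{\kappa s}\,\|A\beta\|.$$
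This is the first bound in (9).

Call $j$ *tight* if $|A_j^T(r-A\beta)-\mu z_j|\ge\frac\mu3(1-t_j)$. A tight index satisfies $\mu/6\le|A_j^TA\beta|+\frac43\mu t_j$. For any set $S$ of at most $k$ tight indices, (4) gives
$$\tfrac\mu6\sqrt{|S|}\le\|A\beta\|+\tfrac43\mu\sqrt s\le\tfrac83\mu\sqrt{\kappa s}.$$
Thus $|S|\le256\kappa s<k$, and there are fewer than $k$ tight indices in total.

By (10), the support of $\beta$ consists of tight indices. Any single coordinate can therefore be varied without exceeding $k$ nonzero entries. This gives the second bound in (9), which together with (10) is the optimality condition for the unrestricted problem.

All minimizers have the same $A\beta$ and are supported on the tight indices, so they coincide by (4). Substituting (10) into (5) gives the formula for $F$. ∎

**Lemma 2.** Let $(\omega,r),(\omega',r')\in\Omega\times\mathcal V$ have minimizers $\beta,\beta'$. Let $\Delta$ denote a primed quantity minus the unprimed one, and put
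$$R=F(\omega',r')-F(\omega,r)-\langle r-A\beta,\Delta r\rangle-\mu\langle\beta,\Delta z\rangle+\tfrac\mu3\langle|\beta|,\Delta t\rangle.$$
Then
$$-\tfrac14\|\Delta r\|^2-\tfrac53\kappa\mu^2\|\Delta\omega\|^2\le R\le\tfrac12\|\Delta r\|^2,\tag{11}$$
$$\|A\Delta\beta\|\le\|\Delta r\|+\mu\sqrt{10\kappa/9}\,\|\Delta\omega\|.\tag{12}$$

**Proof.** Let $f$ and $f'$ be the objectives of (5) at the two points. For every $h$,
$$f'(h)-f(h)=\langle r-Ah,\Delta r\rangle+\tfrac12\|\Delta r\|^2+\mu\langle h,\Delta z\rangle-\tfrac\mu3\langle|h|,\Delta t\rangle.$$
Taking $h=\beta$ gives the upper bound in (11).

Now take $h=\beta'$ and use $f(\beta')\ge f(\beta)+\frac12\|A\Delta\beta\|^2$. This gives $R\ge\frac12\|e\|^2+X$, where
$$e=\Delta r-A\Delta\beta,\qquad X=\mu\langle\Delta\beta,\Delta z\rangle-\tfrac\mu3\langle|\beta'|-|\beta|,\Delta t\rangle.$$
By Lemma 1, (4) applies to $\Delta\beta$. Hence $|X|\le D\|A\Delta\beta\|$ with $D=\mu\sqrt{10\kappa/9}\,\|\Delta\omega\|$, and
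$$R\ge\tfrac12\|e\|^2-D\|e\|-D\|\Delta r\|\ge-\tfrac32D^2-\tfrac14\|\Delta r\|^2.$$
This proves (11).

Exchanging the two points leaves $\|e\|$ and $X$ unchanged, and the two remainders sum to $\langle e,\Delta r\rangle+X$. Therefore $\langle e,\Delta r\rangle+X\ge\|e\|^2+2X$. This rearranges to $\|A\Delta\beta\|^2\le\langle\Delta r,A\Delta\beta\rangle-X$, which gives (12). ∎

**Lemma 3.** For $(\omega,r)\in\Omega\times\mathcal V$, put $\beta^\pm=\beta(\omega,\pm r)$ and
$$g^r=\tfrac12(r-A\beta^+)+\tfrac12(-r-A\beta^-)+r,$$
$$g^z=\tfrac\mu2(\beta^+-\beta^-)+2\kappa\mu^2z,\qquad g^t=-\tfrac\mu6(|\beta^+|-|\beta^-|)+\kappa\mu^2(2t+7\cdot\mathbf 1).$$
Then for all $(\omega',r')$,
$$\Phi(\omega',r')\ge\Phi(\omega,r)+\langle g^r,\Delta r\rangle+\langle g^z,\Delta z\rangle+\langle g^t,\Delta t\rangle+\tfrac18\|\Delta r\|^2+\tfrac{\kappa\mu^2}6\|\Delta\omega\|^2.\tag{13}$$
The loss $L_\mu$ is convex, even, nonnegative and lower semicontinuous.

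**Proof.** Apply the lower bound in (11) to $F(\omega,r)$ and the upper bound to $F(\omega,-r)$, and expand the quadratic terms of $\Phi$. The coefficient of $\|\Delta r\|^2$ is $-\frac18-\frac14+\frac12$. The coefficient of $\kappa\mu^2\|\Delta\omega\|^2$ is $-\frac56+1$. This is (13).

Thus $\Phi$ is convex, and so is its partial minimum (7). Evenness follows from $F((-z,t),-r)=F((z,t),r)$. Nonnegativity follows from (13) at $(\omega,r)=(0,0)$. Lower semicontinuity holds because $\Omega$ is compact and $\Phi$ is continuous on the closed set $\Omega\times\mathcal V$. ∎

Fix $0<\delta<1$, and write
$$\Lambda=\log(8n/\delta),\qquad\rho=\tau\sqrt{\kappa\Lambda}=\frac{\sigma\sqrt\Lambda}{c_1\sqrt N},\qquad r^{or}=y-Ax^{or},\qquad\omega^*=(p,|p|).$$
The vector $r^{or}$ is the projection of $v$ onto the orthogonal complement of the columns in $\mathcal T$. For fixed $w$, the variable $\langle w,r^{or}\rangle$ is therefore centered Gaussian with standard deviation at most $\tau\|w\|$. From now on, $\beta^\pm=\beta(\omega^*,\pm r^{or})$.

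**Lemma 4.** With probability at least $1-\delta/2$,
$$\|A^Tr^{or}\|_\infty\le\tau\sqrt{2\Lambda},\qquad\|x^{or}-x^0\|_\infty\le\sqrt2\,\rho.\tag{14}$$
Also, for every $\varepsilon>0$,
$$\mathbb P\big(r^{or}\in\mathcal V,\ \|\beta^+-\beta^-\|_\infty>\varepsilon\big)\le2n\exp\big(-\varepsilon^2/(8\kappa\tau^2)\big).$$

**Proof.** The entries of the two vectors in (14) are centered Gaussian, with variances at most $\tau^2$ and $\kappa\tau^2$. A union bound gives failure probability at most $4ne^{-\Lambda}=\delta/2$.

Let $\Pi$ be the Euclidean projection onto $\mathcal V$, which is odd and 1-Lipschitz. By (12) and (4),
$$\beta_j(\omega^*,\Pi r^{or})-\beta_j(\omega^*,-\Pi r^{or})$$
is a $2\sqrt\kappa$-Lipschitz function of $v$. It is odd, so its mean is zero. A $K$-Lipschitz function of $v$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2K^2\tau^2)}$ [15]. Summing over $j$ completes the proof. ∎

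**Theorem 1.** Suppose $|\mathcal T|=s$. Let $W$ be given by (6), and let $\lambda=(s+\eta)b$, where
$$13\rho\le b\le x_{\min}-4\rho.$$
With probability at least $1-\delta$, (2) has a unique solution. It has sign pattern $p$ and equals $x^{or}-b'p$ for some $b'$ with $|b'-b|\le2\rho$. The RE-LSE step then returns $x^{or}$. In particular, $b=13\rho$ works whenever (3) holds.

**Proof.** *The rows.* By (9), $A^Tu_q$ equals $q$ on the support of $q$ and is at most $1/3$ in magnitude elsewhere. Also $\|u_q\|\le\frac43\sqrt{\kappa s}$ and $\|a_{q,i}\|\le\sqrt\kappa$. Uniqueness in Lemma 1 gives $w_{-q,i}=-w_{q,i}$, so only one-sided constraints need checking.

Let $d=d(q)$ be the number of $i\in\mathcal T$ with $q_i\ne p_i$. Then $\|p-q\|^2+\||p|-|q|\|^2=4d$. For $q\ne p$, (12) gives
$$\|w_{q,i}-u_p\|\le2\sqrt{10\kappa d/9}+\tfrac1{12}\le2.2\sqrt{\kappa d}.$$
Since $\langle a_{q,i},Aq\rangle=1$ and $\|A(p-q)\|\le2\sqrt d$,
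$$\langle w_{q,i},Ap\rangle\le s-\tfrac23d+\eta\big(1+2\sqrt{\kappa d}\big)\le s+\eta-\tfrac d2.$$

*The noise.* At most $s\cdot s^d(2n)^d\le(2n^3)^d$ pairs $(q,i)$ have a given $d\ge1$. For each of them, the inequality
$$\langle w_{q,i}-u_p,r^{or}\rangle\le5.4\,\rho d$$
fails with probability at most $e^{-3d\Lambda}$, because $2.2\sqrt6<5.4$. The total failure probability is at most $\sum_{d\ge1}(\delta/256)^d\le\delta/4$.

The inequality $|\langle u_p,r^{or}\rangle|\le2\rho\sqrt s$ fails with probability at most $\delta/4$. Assume all these inequalities and (14).

*Feasibility.* Put $b'=b-\langle u_p,r^{or}\rangle/(s+\eta)$ and $x^*=x^{or}-b'p$. Then $|b'-b|\le2\rho$, so $11\rho\le b'\le x_{\min}-2\rho$. By (14), $\operatorname{sgn}x^*=p$.

The residual is $r^*=r^{or}+b'Ap$. Since $a_{p,i}\perp r^{or}$, we have $\langle w_{p,i},r^*\rangle=\lambda$ for all $i\in\mathcal T$. For $q\ne p$,
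$$\langle w_{q,i},r^*\rangle\le\lambda+5.4\rho d-b'd/2<\lambda.$$

*Optimality.* Put $g=A^T\sum_{i\in\mathcal T}w_{p,i}/(s+\eta)$. Then $g=p$ on $\mathcal T$, and $|g_j|\le\frac13+\frac1{12}$ elsewhere. For feasible $x$,
$$\|x\|_1-\|x^*\|_1\ge\tfrac7{12}\|x_{\mathcal T^c}\|_1+\langle g,x-x^*\rangle=\tfrac7{12}\|x_{\mathcal T^c}\|_1+\sum_{i\in\mathcal T}\frac{\lambda-\langle w_{p,i},y-Ax\rangle}{s+\eta}\ge0.$$
If $x$ is also optimal, then $h=x-x^*$ is supported on $\mathcal T$, and $\langle p,h\rangle+\eta p_ih_i=0$ for all $i\in\mathcal T$. Summing over $i$ gives $\langle p,h\rangle=0$, and hence $h=0$. ∎

**Remark 4.** Condition (3) has the optimal order. Consider $n-s+1$ vectors that share $s-1$ entries and place one more entry $x_{\min}$ in different positions. Their pairwise Kullback–Leibler divergences are at most $c_2^2Nx_{\min}^2/\sigma^2$. By Fano's inequality, any method with success probability at least $1/2$ needs
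$$c_2^2Nx_{\min}^2/\sigma^2\ge\tfrac12\log(n-s+1)-\log2.$$
For $s\le n/2$, fixed $\delta$ and large $n$, (3) is within a factor $O(\kappa)$ of this bound for every admissible $A$.

For Version B we begin with a deterministic statement.

**Lemma 5.** Suppose that $x_{\min}\ge13\kappa\mu$ and
$$r^{or}\in\mathcal V,\qquad\|x^{or}-x^0\|_\infty<\kappa\mu,\qquad\|\beta^+-\beta^-\|_\infty\le\kappa\mu.$$
Then $x^*=x^{or}-12\kappa\mu\,p$ has sign pattern $p$ and is the unique solution of (8). The minimum in (7) at this solution is attained at $\omega^*$.

**Proof.** The assertion about signs is immediate. Problem (8) is the joint minimization of
$$J(x,\omega)=\mu\|x\|_1+\Phi(\omega,r),\qquad r=y-A(x+12\kappa\mu z).$$
At $(x^*,\omega^*)$ we have $r=r^{or}$. Apply Lemma 3 at $(\omega^*,r^{or})$, and put $g=A^Tg^r/\mu$. By (9) for $\beta^+$ and $\beta^-$, and because $A_{\mathcal T}^Tr^{or}=0$,
$$g=p\ \text{ on }\mathcal T,\qquad|g_j|\le\tfrac13+\tfrac16=\tfrac12\ \text{ off }\mathcal T.$$

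Substitute $\Delta r=-A(x-x^*+12\kappa\mu\Delta z)$ into the linear term of (13). Since $\|x^*\|_1=\langle g,x^*\rangle$,
$$J(x,\omega)-J(x^*,\omega^*)\ge\mu\big(\|x\|_1-\langle g,x\rangle\big)+\kappa\mu^2\sum_jQ_j+\tfrac18\|\Delta r\|^2+\tfrac{\kappa\mu^2}6\|\Delta\omega\|^2.$$
Here
$$Q_j=(-12g_j+2p_j+\epsilon_j)\Delta z_j+(2|p_j|+7+\epsilon'_j)\Delta t_j,$$
where the bound on $\beta^+-\beta^-$ gives $|\epsilon_j|\le\frac12$ and $|\epsilon'_j|\le\frac16$.

For $j\notin\mathcal T$, we have $|\Delta z_j|\le\Delta t_j=t_j$, so
$$Q_j\ge\big(7-\tfrac16-6-\tfrac12\big)t_j\ge0.$$
For $j\in\mathcal T$, we have $1-p_jz_j\ge1-t_j\ge0$, so
$$Q_j\ge\big(10-\tfrac12\big)(1-p_jz_j)-\big(9+\tfrac16\big)(1-t_j)\ge0.$$
Consequently,
$$J(x,\omega)-J(x^*,\omega^*)\ge\tfrac\mu2\|x_{\mathcal T^c}\|_1+\tfrac18\|\Delta r\|^2+\tfrac{\kappa\mu^2}6\|\omega-\omega^*\|^2.\tag{15}$$
The right side vanishes only if $\omega=\omega^*$, $x_{\mathcal T^c}=0$ and $Ax=Ax^*$. By (4), this forces $x=x^*$. ∎

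**Theorem 2.** Let $\mu\ge9\tau\sqrt\Lambda$. Let $x^0$ have at most $s$ nonzero entries, with $x_{\min}\ge13\kappa\mu$. With probability at least $1-\delta$, the convex program (8) has the unique solution
$$x^{or}-12\kappa\mu\operatorname{sgn}(x^0),$$
which has the signs of $x^0$. The RE-LSE step then returns $x^{or}$. For the smallest allowed $\mu$, the signal condition is
$$x_{\min}\ge117\,\frac{c_2}{c_1^2}\,\sigma\sqrt{\frac{\log(8n/\delta)}N}.$$

**Proof.** On the event (14), we have $r^{or}\in\mathcal V$ and $\|x^{or}-x^0\|_\infty<\kappa\mu$. Apply Lemma 4 with $\varepsilon=\kappa\mu$. The remaining hypothesis of Lemma 5 then fails with additional probability at most $2ne^{-10\Lambda}\le\delta/4$. ∎

**Remark 5.** Both theorems give an explicit form of the almost sure ORACLE property of [1], with $n$ allowed to grow. Take $\delta=N^{-2}$, and suppose the hypotheses hold for all $N>N_0$. The probability that the final estimate differs from $x^{or}$ at any $N>N_0$ is then at most $1/N_0$.

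**Remark 6.** The favorable event depends on $p$ and is more than a bound on $\|A^Tv\|_\infty$. This matters. For Gaussian matrices, Chen et al. [16] show that recovery against every noise vector, at a signal level proportional to $\|A^Tv\|_\infty$, requires $N\gtrsim s^2$.

The loss can also be turned into a weighting that does not use the noise variance.

**Corollary 1.** There are absolute constants $C_0,C$ with the following property. Put $\gamma=N/(C_0\Lambda)$ and
$$\|r\|_*=\inf_{\mu>0}\ \big\{L_\mu(r)/\mu+\gamma\mu\big\}.$$
This is a seminorm, so it has the form $\|Wr\|_\infty$ with possibly infinitely many rows. Suppose $N\ge C\kappa s\Lambda$ and $x_{\min}\ge C\kappa\tau\sqrt\Lambda$. With probability at least $1-\delta$, every minimizer of $\|x\|_1+\|y-Ax\|_*$ has the signs of $x^0$.

**Proof.** Scaling gives $L_\mu(r)/\mu=\mu L_1(r/\mu)$, which is jointly convex and homogeneous in $(r,\mu)$. Since $L_1$ is even, nonnegative and finite near zero, $\|\cdot\|_*$ is a seminorm.

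Put $\mu_0=\tau\sqrt{C_0\Lambda}$, $\mu_1=\mu_0/12$ and $I=[\mu_1,6\mu_0]$. We first verify the hypotheses of Lemma 5 for all $\mu\in I$ at once. Only the bound on $\beta^+-\beta^-$ needs an argument.

The penalty in (5) is $\mu$ times a function that is 1-Lipschitz in ℓ₁. Adding the optimality inequalities for two values of $\mu$ gives $\|A\Delta\beta\|^2\le|\Delta\mu|\,\|\Delta\beta\|_1$. Hence $\|\Delta\beta\|\le\kappa\sqrt n\,|\Delta\mu|$.

It therefore suffices to have $\|\beta^+-\beta^-\|_\infty\le\kappa\mu_1/2$ on a grid of spacing $\mu_1/(4\sqrt n)$. The grid has at most $300\sqrt n$ points. For large $C_0$, Lemma 4 gives this and (14) with probability at least $1-3\delta/4$. For large $C$, chi-square tail bounds also give $N\tau^2/2\le\|r^{or}\|^2\le2N\tau^2$, except with probability $\delta/4$.

On these events, consider the convex function
$$m(\mu)=\min_x\{\|x\|_1+L_\mu(y-Ax)/\mu\}+\gamma\mu-\|x^{or}\|_1.$$
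By Lemma 1, the odd part of $F$ is at most $\frac49\kappa s\mu^2$ in magnitude. Lemma 5 thus gives, for $\mu\in I$,
$$m(\mu)=\frac{\|r^{or}\|^2}{2\mu}+\mu\big(\gamma+e(\mu)\big),\qquad|e(\mu)|\le4\kappa s\le\gamma/2.$$
Since $N\tau^2=\gamma\mu_0^2$, we get $m(\mu_0)\le\frac52\gamma\mu_0$, whereas $m\ge3\gamma\mu_0$ at both ends of $I$. By convexity, $m\ge3\gamma\mu_0$ outside $I$.

By lower semicontinuity, every minimizer of $\|x\|_1+\|y-Ax\|_*$ therefore solves (8) for some $\mu\in I$. Lemma 5 identifies its signs. ∎

## 4. Illustrative Examples

This section returns to the original scaling of (1).

### 4.1 Example 1

Let $9\le s<n$. Let $\Gamma$ equal the identity, except that $\Gamma_{in}=\Gamma_{ni}=1/(2\sqrt s)$ for $i\le s$. This is a standard type of counterexample for the LASSO [4, 9].

Draw the rows of $A$ independently from $\mathcal N(0,\Gamma)$. The eigenvalues of $\Gamma$ lie in $[1/2,3/2]$. Hence Definition 1 holds with $c_1=1/2$ and $c_2=3/2$, with high probability, once $N\ge Cs\log n$.

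Take $x^0$ positive on $\mathcal T=\{1,\dots,s\}$. A LASSO solution with penalty $\mu$ and the correct signs requires
$$A_n^TA_{\mathcal T}(A_{\mathcal T}^TA_{\mathcal T})^{-1}\mathbf 1+A_n^Tr^{or}/\mu\le1.$$
The first term is $\sqrt s/2+O_{\mathbb P}(\sqrt{s/N})$, and the second is symmetric about zero. For a typical $A$, the whole LASSO path therefore misses the sign pattern with probability at least $1/2$, however strong the signal. Programs (2) and (8) recover it when $x_{\min}\gtrsim\sigma\sqrt{\log n/N}$.

### 4.2 Example 2

Let $A$ have independent $\mathcal N(0,1)$ entries, with $N\ge Cs\log n$.

If $N=n+1$, the system is overdetermined. Each coordinate of the LSE has conditional variance distributed as $\sigma^2/\chi^2_2$, so thresholding the LSE needs $x_{\min}\gtrsim\sigma$. The weighting (6) needs only $x_{\min}\gtrsim\sigma\sqrt{\log n/N}$.

For wide matrices, the next result shows that a successful weighting must have very many rows.

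**Proposition 1.** There is an absolute constant $C$ with the following property. Let $x_0>0$ and $a=x_0\sqrt N/\sigma$. Suppose $N\ge Cs\log n$ and $n\ge C(N+s^2a^2)$. With probability at least $1-Ce^{-N/C}$ over $A$, the following holds for every $W$ with $M$ rows and every $\lambda>0$. If

1. $\mathbb P(\|Wv\|_\infty\le\lambda/2)\ge3/4$, and
2. for every $x^0$ with $s$ entries equal to $x_0$ and the rest zero, (2) has a solution with the signs of $x^0$ with probability at least $1/2$,

then
$$\log(2M)\ge\frac{s^2}{2048\,N}.$$

Appendix A contains the proof. The first condition is the customary requirement that $\lambda$ be at least twice the noise level.

For example, take $n=s^3$, $N\asymp s\log s$ and $a^2\asymp\log n$. Every such weighting then has $\log M\gtrsim s/\log s$, while (6) has $\log M\lesssim s\log s$. This explains why the tractable version describes its data-fit term implicitly.

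## 5. Conclusion

The irrepresentable condition comes from the choice of data-fit term and is not forced by the ℓ₁ norm or by convexity. Under bounded sparse singular values, one convex program with the unweighted ℓ₁ norm returns the soft-thresholded ORACLE estimate at the optimal order of signal strength. This extends the behavior found in [1] to underdetermined systems.

The constants have not been optimized, and no speed advantage over multi-stage methods is claimed. Two questions remain open. One is whether a loss with these properties can be written as a conic program of polynomial size. The other is whether the factor $c_2/c_1$ between the signal levels of Theorems 1 and 2 is necessary for efficient computation.

## Appendix A. Proof of Proposition 1

Rescale so that the entries of $A$ have variance $1/N$, the noise has variance one, the signal amplitude is $a$, and $\lambda=1$. Put $\epsilon=\min\{1,\sqrt N/(sa)\}$, and let $Z$ denote a standard normal variable.

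With the stated probability, $A$ has two properties. First, $\|A_S\|_{op}\le2$ whenever $|S|=s$. Second, the empirical distribution of the columns is within $\zeta=C_1\sqrt{N/n}$ of $\mathcal N(0,I/N)$ on every intersection of at most three half-spaces. The second property is the uniform law for a class of VC dimension $O(N)$, combined with the bounded differences inequality [15]. For large $C$,
$$\zeta\le\min\{\epsilon/1000,\ \mathbb P(Z>16)\}.$$

Let $w$ be a longest row of $W$, and put $\nu=\|w\|$. Condition 2 gives $\nu>0$, and condition 1 gives $\nu\le1/2$.

*A slab of columns.* Let
$$S_0=\{i:\ 1\le\sqrt N\,\langle w,A_i\rangle/\nu\le1+\epsilon\}.$$
The corresponding slab has Gaussian measure $\pi\ge\epsilon/20$. Thus $|S_0|\ge n(\pi-\zeta)\ge s$ for large $C$.

Let $u$ be any vector with $\|A^Tu\|_\infty\le1$. No column lies in the half-space $\{\langle u,\cdot\rangle>1\}$, so $\|u\|/\sqrt N\le1/16$. For a Gaussian vector in the slab, given its component along $w$, the inner product with $u$ has mean at most $1/8$ and standard deviation at most $1/16$. It exceeds $1/4$ with probability at most $1/40$. The fraction of $i\in S_0$ with $\langle u,A_i\rangle>1/4$ is therefore at most
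$$\frac{\pi/40+\zeta}{\pi-\zeta}<\frac18.$$

Choose $s$ disjoint groups of equal size that cover at least half of $S_0$. Let $\bar A$ be the average of their columns. It follows that
$$\langle u,\bar A\rangle\le\tfrac12\qquad\text{whenever }\|A^Tu\|_\infty\le1.\tag{16}$$

*A support.* Form $\mathcal T$ by choosing one index uniformly and independently from each group. For a row $w_k$, let $X_1,\dots,X_s$ be its inner products with the chosen columns. Then $\sum_lX_l^2\le4\nu^2$. Symmetrization with an independent copy $X'$ gives
$$\mathbb E\,e^{\theta\sum_l(X_l-\mathbb EX_l)}\le\mathbb E\,e^{\theta^2\sum_l(X_l-X'_l)^2/2}\le e^{8\theta^2\nu^2}.$$
By the sub-Gaussian maximal inequality, some choice of $\mathcal T$ satisfies
$$\max_k|\langle w_k,A\mathbf 1_{\mathcal T}-s\bar A\rangle|\le4\nu\sqrt{2\log(2M)}.\tag{17}$$

*The shrinkage.* Take $x^0=a\mathbf 1_{\mathcal T}$. By conditions 1 and 2, there is a noise vector with $\|Wv\|_\infty\le1/2$ for which a solution $\hat x$ has the correct signs. Put $h=x^0-\hat x$ and $B=\sum_ih_i$.

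Linear programming duality gives $u=W^T\alpha$ such that $\|A^Tu\|_\infty\le1$, $A_{\mathcal T}^Tu=\mathbf 1$, and
$$\|\alpha\|_1=\langle u,v+Ah\rangle\le\tfrac12\|\alpha\|_1+B.$$
Thus $\|\alpha\|_1\le2B$. By (16) and (17),
$$\tfrac s2\le\langle u,A\mathbf 1_{\mathcal T}-s\bar A\rangle\le8\nu B\sqrt{2\log(2M)}.\tag{18}$$

On the other hand, $B\ge0$ and each $h_i<a$, so the negative entries of $h$ have total magnitude at most $sa$. The constraint in row $w$ and the definition of $S_0$ give
$$\tfrac32\ge\langle w,Ah\rangle\ge\frac\nu{\sqrt N}(B-\epsilon sa)\ge\frac{\nu B}{\sqrt N}-\tfrac12.$$
Hence $\nu B\le2\sqrt N$. Substituting into (18) gives $s^2\le2048N\log(2M)$. ∎

## References

1. L. Dai and K. Pelckmans. Sparse estimation from noisy observations of an overdetermined linear system. arXiv:1402.2864, 2014.
2. E. Candès and T. Tao. The Dantzig selector: statistical estimation when p is much larger than n. *Ann. Statist.* 35, 2007.
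3. C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36, 2008.
4. P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7, 2006.
5. Y. Gai, L. Zhu and L. Lin. Model selection consistency of Dantzig selector. *Statist. Sinica* 23, 2013.
6. J. Jia and K. Rohe. Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9, 2015.
7. A. Juditsky and A. Nemirovski. Accuracy guarantees for ℓ₁-recovery. *IEEE Trans. Inform. Theory* 57, 2011.
8. C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 2010.
9. P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.
10. H. Zou. The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101, 2006.
11. T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2013.
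12. M. Ndaoud and A. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145, 2018.
13. J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory* 50, 2004.
14. P. Hammer and A. Rubin. Some remarks on quadratic programming with 0-1 variables. *Rev. Française Informat. Recherche Opérationnelle* 4, 1970.
15. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
16. Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.
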